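# PreLL: Precomputing the Log-Likelihood of Hawkes Processes, and a Threshold at Lipschitz Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes with finite-support kernels are often fitted by least squares instead of maximum likelihood, because the $\ell_2$ loss can be evaluated at every kernel from statistics computed once. This work asks which losses share that property, allowing arbitrary summaries of a record of length $T$ and approximate answers. For unrestricted kernels on a grid of step $T^{-1/2}$, we prove that $\ell_2$ is the only analytic Bregman loss that can be evaluated below its sampling noise from $o(T)$ bits. For $\beta$-Hölder kernels, the answer changes abruptly at $\beta=1$. If $\beta<1$, the log-likelihood needs $T^{1-o(1)}$ bits, even on typical Hawkes samples. If $\beta>1$, it can be evaluated with vanishing error from $T^{2/(2\beta+1)+o(1)}$ bits, computed in one pass. This exponent is optimal, and the $\ell_2$ loss does no better. For analytic kernels, the optimal size is $\exp(\Theta(\sqrt{\log T}))$. The positive results cover the Raised Cosine, Truncated Gaussian and Truncated Exponential kernels.

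## 1. Introduction

Hawkes processes (Hawkes, 1971) describe events that trigger further events, with delays governed by a kernel. Maximum likelihood is the classical way to estimate this kernel (Ogata, 1978). Its drawback is that every iteration of the solver visits every event. Fast implementations exploit sparsity or parallelism (Nickel and Le, 2020; Raza and Smith, 2026), but their total work remains at least linear in the number of events.

The least-squares loss avoids this cost. For a fixed dictionary of kernels, it depends on the data only through weights that are computed once (Bacry et al., 2020). The FaDIn method of Staerman et al. (2023) extends this to all finite-support kernels. After rounding the events to a grid, it evaluates the loss from counts of pairs of events, and the same counts serve every parametric family. Staerman et al. give the lack of such a precomputation for the log-likelihood as their main reason for choosing $\ell_2$. To our knowledge, it has not been asked whether that lack is real, or whether some other summary of the data would do.

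Related questions have been studied for regression. Huggins et al. (2017) approximate a log-likelihood by a polynomial and store all moments up to a fixed degree. For Hölder kernels, the dimension is a power of $T$ and the degree must grow, so these moments outnumber the events. Quiroz et al. (2019) combine Taylor expansions around data clusters with subsampling. On the negative side, Lie and Munteanu (2024) prove near-linear lower bounds for Poisson regression, using constructed inputs and the singularity of the logarithm at zero. Li et al. (2021) separate polynomial from non-polynomial $\ell_p$ losses by Fourier analysis on the Boolean cube, a tool that we borrow. Our lower bounds keep the intensity away from zero, and the main ones hold for data drawn from the Hawkes model itself.

Our construction also draws on approximation theory. Weighted truncation of Taylor series in infinitely many variables is used by Cohen et al. (2011). Sampling the remainder to gain half an order goes back to Bakhvalov (1959). Bachmayr et al. (2021) count symmetric polynomials by integer partitions, and our upper bound for analytic kernels rests on the same count.

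This paper determines how large a precomputation has to be. First, we introduce PreLL, a parameter-free summary from which the continuous-time log-likelihood can be evaluated at every smooth kernel in sublinear time. Second, we show that its size is optimal, and that essentially no compression is possible below Lipschitz smoothness. Finally, we classify the losses that can be precomputed on a grid, which singles out the $\ell_2$ loss.

## 2. Precomputed Log-Likelihood (PreLL)

We first define what a precomputation is, and then present the construction and its limits.

### 2.1. Hawkes processes and precomputations

We consider one process and take the length of the kernel's support as the unit of time. A *record* is a set of events $t_1<\dots<t_N$ in $[0,T]$, with $T$ an integer. All asymptotics are for $T\to\infty$. A parameter $\theta=(\mu,\phi)$ defines the intensity $\lambda(t)=\mu+\sum_{t_i<t}\phi(t-t_i)$. We study the Bregman losses

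$$\mathcal L(\theta)=\int_0^T A(\lambda(t))\,dt-\sum_{i=1}^N B(\lambda(t_i)),\qquad A'(x)=xB'(x),\tag{1}$$

where $B$ is real analytic and strictly increasing on $(0,\infty)$. The relation between $A$ and $B$ makes $x\mapsto A(x)-x_0B(x)$ minimal at $x_0$. The $\ell_2$ loss $\mathcal L^{\ell_2}$ has $B(x)=2x$ and $A(x)=x^2$. The negative log-likelihood $\mathcal L^{\rm LL}$ has $B(x)=\log x$ and $A(x)=x$. Losses are not normalized, so $\sqrt T$ is the scale of sampling noise and $1$ is the scale of a likelihood-ratio test.

For a step $\Delta=1/L$, let $z[s]$ count the events whose nearest grid point is $s\Delta$. Following FaDIn, set $\tilde\lambda[s]=\mu+\sum_{\tau=1}^L\phi(\tau\Delta)z[s-\tau]$ and

$$\mathcal L_{\mathcal G}(\theta)=\sum_{s=0}^{TL}\Big(\Delta A(\tilde\lambda[s])-z[s]B(\tilde\lambda[s])\Big).$$

**Kernels.** Fix $R\ge2$. Throughout, $\mu\in[1/R,R]$, $\phi\ge0$, and $\phi=0$ outside $[0,1]$. We use three classes of parameters.

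- In $\Theta_0$, we only require $\phi\le R$.
- In $\Theta_\beta$, for $\beta>0$, we require $\|\phi\|_\beta\le R$. With $r=\lceil\beta\rceil-1$, this norm is $\max_{i\le r}\|\phi^{(i)}\|_\infty$ plus the $(\beta-r)$-Hölder constant of $\phi^{(r)}$, all taken on $[0,1]$.
- In $\Theta_{\rm an}$, the restriction of $\phi$ to $[0,1]$ extends holomorphically to $\{|z|<2\}$, with modulus at most $R$.

**Data.** A *Hawkes sample* is a record generated from an empty past with a fixed parameter $\theta^*=(\mu^*,\phi^*)$, where $\mu^*>0$. The kernel $\phi^*\ge0$ is bounded, is supported in $[0,1]$, has integral less than one, and exceeds a positive constant on some interval. It may vanish near zero, as latency kernels do.

A record is *regular* if it has at most $\kappa T$ events, and at most $\kappa\log T$ in each interval of length one. We fix $\kappa\ge1$ so that Hawkes samples are regular with probability tending to one (Appendix A.1).

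**Definition 2.1.** A *precomputation of size $S$* for $\mathcal L$ over $\Theta$ consists of a possibly randomized map from records to strings $Z\in\{0,1\}^S$, and a decoder $\widehat{\mathcal L}(Z,\theta)$. Its *error* on a record is

$$\sup_{\theta\in\Theta}\big(\mathbb E|\widehat{\mathcal L}(Z,\theta)-\mathcal L(\theta)|^2\big)^{1/2},$$

where the expectation is over the randomization only. We write $S(\mathcal L,\Theta,\varepsilon)$ for the least size that achieves error at most $\varepsilon$ on all regular records.

This definition restricts neither the form of the summary nor the time spent on it.

### 2.2. PreLL

The term $\int_0^T\lambda$ of the log-likelihood depends on the record only through $N$ and the events in $(T-1,T]$. The difficulty lies in $\sum_i\log\lambda(t_i)$. PreLL handles it with ($i$) a multilevel expansion of the kernel, ($ii$) a grouping of events with similar histories, and ($iii$) a sparse set of moments within each group.

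**Multilevel expansion.** Let $n=\lceil\kappa\log T\rceil$. We write $\phi=\sum_\nu\eta_\nu e_\nu$ on $[0,1]$, where each fixed function $e_\nu$ has a level $j(\nu)\ge0$. There are $J$ functions at level $0$. They are uniformly bounded, and their coefficients satisfy $|\eta_\nu|\le R$. For some $\rho>1$, the higher levels satisfy

$$\sum_{j(\nu)\ge1}\rho^{\,j(\nu)+1}|\eta_\nu e_\nu(x)|\le\frac1{6Rn},\qquad x\in[0,1].\tag{2}$$

We use piecewise polynomials for $\Theta_\beta$ and monomials for $\Theta_{\rm an}$.

**Grouping.** The *history* of an event is the list of lags $x\in(0,1]$ to earlier events. Let $y_\nu$ be the sum of $e_\nu(x)$ over these lags. At level $0$, let $\bar y_\nu$ be the multiple of $1/(3\rho R^2J)$ nearest to $y_\nu$. At other levels, let $\bar y_\nu=0$. We call $\bar y$ the *signature* of the event, and put $u=y-\bar y$. The intensity at the event is then

$$\lambda=v+\sum_\nu\eta_\nu u_\nu,\qquad v=\mu+\sum_\nu\eta_\nu\bar y_\nu .$$

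**Loss and precomputations.** For a multi-index $\alpha$, let $|\alpha|=\sum_\nu\alpha_\nu$ and $\|\alpha\|=\sum_\nu(j(\nu)+1)\alpha_\nu$. Given an integer $Q$, we replace $\log\lambda$ by

$$\log v+\sum_{0<\|\alpha\|\le Q}(-1)^{|\alpha|-1}\,\frac{(|\alpha|-1)!}{\alpha!}\,\frac{\eta^\alpha}{v^{|\alpha|}}\,u^\alpha .\tag{3}$$

The sum of (3) over all events depends on the record only through

$$\Psi(\bar y,\alpha)=\sum_{\text{events with signature }\bar y}u^\alpha,\qquad\|\alpha\|\le Q .$$

These statistics do not involve $\theta$, and they are accumulated in one pass. The deterministic version of PreLL stores them. The randomized version also stores the histories of $2^Q$ randomly drawn events, which it uses to estimate the total remainder of (3).

**Proposition 2.2.** *Let $\varepsilon=T^{a+o(1)}$ with $0\le a<1/2$. On regular records, PreLL evaluates $\mathcal L^{\rm LL}$ with error at most $\varepsilon$ and the following sizes.*

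1. *Over $\Theta_\beta$ with $\beta>1$, the size is at most $T^{(1-a)/\beta+o(1)}$ for the deterministic version, and at most $T^{2(1-a)/(2\beta+1)+o(1)}$ for the randomized version.*
2. *Over $\Theta_{\rm an}$, the deterministic version has size $\exp(O(\sqrt{\log T}))$.*

*The summary is built in $T^{1+o(1)}$ operations. The cost of one evaluation obeys the same bound as the size.*

The proof is in Appendix A.2. We count values of $\phi$, values of its primitive and, in the second case, its Taylor coefficients at unit cost. The condition $\beta>1$ enters through the number of signatures. This number is bounded by $\exp(O(n^{1/\beta}\log n))$, which is $T^{o(1)}$ when $\beta>1$. We now show that no other method removes this condition.

### 2.3. Impact of the smoothness

**Proposition 2.3.** *Let $\varepsilon=T^{a+o(1)}$ with $0\le a<1/2$, and let $\gamma=\min\{1,\,2(1-a)/(2\beta+1)\}$. Then $S(\mathcal L^{\ell_2},\Theta_\beta,\varepsilon)=T^{\gamma+o(1)}$ for every $\beta>0$, whereas*

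$$S(\mathcal L^{\rm LL},\Theta_\beta,\varepsilon)=\begin{cases}T^{\gamma+o(1)}&\text{if }\beta>1,\\ T^{1+o(1)}&\text{if }\beta<1,\text{ or if }\beta=1\text{ and }R\ge R_0(a).\end{cases}$$

*Moreover, $S(\mathcal L^{\ell_2},\Theta_{\rm an},\varepsilon)\le(\log T)^{O(1)}$ and $\log S(\mathcal L^{\rm LL},\Theta_{\rm an},\varepsilon)\asymp\sqrt{\log T}$.*

The proof is in Appendix A.4. For $\varepsilon=1$, the optimal sizes are as follows, with $o(1)$ omitted from the exponents of $T$.

| Kernels | $\ell_2$ loss | Log-likelihood |
|---|---|---|
| $0<\beta\le1/2$ | $T$ | $T$ |
| $1/2<\beta<1$ | $T^{2/(2\beta+1)}$ | $T$ |
| $\beta>1$ | $T^{2/(2\beta+1)}$ | $T^{2/(2\beta+1)}$ |
| analytic | at most $(\log T)^{O(1)}$ | $\exp(\Theta(\sqrt{\log T}))$ |

The exponent of the log-likelihood thus jumps from $1$ to $2/3$ at $\beta=1$, while that of $\ell_2$ is continuous. Proposition 2.3 concerns the worst regular record. The obstruction behind the jump is also present in typical data, even if the decoder knows $\theta^*$.

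**Proposition 2.4.** *Let $0<\beta<1$. There is a constant $C$ such that, with $\delta_T=\exp(-C\log T/\log\log T)$, the following holds. Every precomputation of $\mathcal L^{\rm LL}$ over $\Theta_\beta$ of size at most $\delta_TT$ has error at least $\delta_T\sqrt T$ on a Hawkes sample, with probability tending to one.*

*For $\beta=1$ and all large $R$, the same holds with $\delta_T=T^{-C/\log R}$, where $C$ does not depend on $R$.*

The proof, in Appendix A.5, relies on self-excitation. A Hawkes process produces bursts of $k$ events at rate at least $e^{-Ck}$, whereas a Poisson process would pay a further factor $1/k!$. A $\beta$-Hölder kernel can carry about $k^{1/\beta}$ bumps of height $1/k$. Through its $k$-th derivative, the logarithm reveals which $k$ bumps a burst meets, with a signal of size at least $e^{-Ck}$. There are about $k^{k(1/\beta-1)}$ possibilities. When $\beta<1$, this number reaches $T$ while $e^{-Ck}$ is still $T^{-o(1)}$.

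### 2.4. Impact of the loss

We return to FaDIn's setting, where the kernel is an arbitrary vector on the grid. The *degree* $d$ of the loss (1) is the degree of $B$ if $B$ is a polynomial, and $\infty$ otherwise. The $\ell_2$ loss has degree $1$.

**Proposition 2.5.** *Let $L=\lceil T^\zeta\rceil$ with $\zeta>0$, and consider a loss of degree $d$.*

1. *On regular records, $O(\min\{L^d,T\}\log T)$ bits determine $\mathcal L_{\mathcal G}$ exactly.*
2. *There is $c>0$ such that every precomputation of $\mathcal L_{\mathcal G}$ over $\Theta_0$ of size at most $c\min\{L^d,T\}$ has error at least $c\sqrt T$ on a Hawkes sample, with probability tending to one.*

The proof is in Appendix A.5. Staerman et al. (2023) bound their discretization error by $O(\Delta)$. Bringing this bound down to the parametric rate $T^{-1/2}$ requires $\zeta\ge1/2$. For $1/2\le\zeta<1$, only losses of degree $1$ can be evaluated with error $o(\sqrt T)$ from $o(T)$ bits. Up to scaling and terms free of $\theta$, the $\ell_2$ loss is the only one.

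## 3. Application to usual kernels

The Raised Cosine kernel is proportional to $1-\cos(\pi(t-u)/\sigma)$ on $[u,u+2\sigma]$, and vanishes elsewhere. Its derivative is Lipschitz. It therefore lies in $\Theta_2$, for a suitable $R$, when its amplitude is bounded and $\sigma$ is bounded below. So do mixtures of any number of such kernels with bounded total amplitude.

Take $\varepsilon=1/\log T$ in Proposition 2.2. One deterministic summary of size $T^{1/2+o(1)}$ then gives the continuous-time log-likelihood of all these kernels simultaneously. This is the size of FaDIn's pair counts at step $T^{-1/2}$, up to $T^{o(1)}$. Minimizing the decoded loss over any subfamily, even one chosen after seeing the data, gives a parameter whose exact log-likelihood is within $2/\log T$ of the maximum over that subfamily. If a guarantee for each fixed parameter suffices, the size drops to $T^{2/5+o(1)}$.

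On $[0,1]$, the Truncated Gaussian and Truncated Exponential kernels are restrictions of entire functions. For parameters in compact sets, they and their mixtures lie in $\Theta_{\rm an}$. Their log-likelihood can therefore be evaluated in $\exp(O(\sqrt{\log T}))$ operations, which is less than any power of $T$.

## 4. Discussion

The $\ell_2$ loss has a real computational advantage, and this work locates it. For unrestricted kernels on a fine grid, no other loss in (1) shares it. For Hölder kernels with $\beta>1$, the advantage over the log-likelihood disappears from the exponent of $T$.

The results have three limitations. They are asymptotic: the $T^{o(1)}$ factors are large, and we report no experiments and claim no speed-up at practical sample sizes. The lower bounds concern evaluating a loss over a whole class, so they exclude neither smaller summaries for one fixed family nor efficient estimators obtained by other means. Finally, we have not determined the exponent for $\beta=1$ and small $R$, nor the dependence on the number of processes in the multivariate case.

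## A. Technical details

The positive constants $C$ and $c$ may change from line to line. They never depend on $T$, nor on the integers $k,m,L$ below.

### A.1. Regularity of Hawkes samples

A Hawkes sample is a union of independent clusters, started at the points of a Poisson process of rate $\mu^*$ (Hawkes and Oakes, 1974). The size $V$ of a cluster is the total progeny of a subcritical Poisson branching process, so it has an exponential moment. The law of large numbers gives the bound on $N$.

A cluster spans at most $V$ time units. The count in an interval of length $2$ is therefore dominated by a compound Poisson variable with log-Laplace transform $\mu^*\mathbb E[(V+2)(e^{sV}-1)]$, which is finite for small $s>0$. Markov's inequality and a union bound over the intervals $[i,i+2]$ give the bound $\kappa\log T$.

### A.2. Proof of Proposition 2.2

**Truncation error.** A history has at most $n$ lags. By (2) and the choice of the rounding mesh,

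$$\sum_\nu\rho^{\,j(\nu)+1}|\eta_\nu u_\nu|\le\frac1{6R}+\frac1{6R}=\frac1{3R}.$$

Since $\lambda\ge1/R$, we get $v\ge2/(3R)$. Hence $q:=v^{-1}\sum_\nu\rho^{\,j(\nu)+1}|\eta_\nu u_\nu|\le1/2$. The series (3) without truncation therefore converges absolutely to $\log\lambda$. The omitted terms have total modulus at most

$$\rho^{-Q}\sum_{\alpha\ne0}\frac{(|\alpha|-1)!}{\alpha!}\,\rho^{\|\alpha\|}\,\frac{|\eta^\alpha u^\alpha|}{v^{|\alpha|}}=\rho^{-Q}\log\frac1{1-q}\le\rho^{-Q}.\tag{4}$$

The deterministic version thus has error at most $N\rho^{-Q}$. The randomized version adds $N$ times the average remainder of $2^Q$ events drawn uniformly with replacement. It is unbiased, and its error is at most $N\rho^{-Q}2^{-Q/2}$.

**Basis for Hölder kernels.** Fix a small $\delta>0$ and put $\rho=2^{\beta-\delta}$. At level $j$, split $[0,1]$ into $K2^j$ equal cells. Let $\Pi_j\phi$ interpolate $\phi$ on each cell by a polynomial of degree $r$, at $r+1$ equispaced interior nodes. Taylor's theorem gives

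$$\|\phi-\Pi_j\phi\|_\infty\le C\|\phi\|_\beta(K2^j)^{-\beta}.\tag{5}$$

The functions $e_\nu$ of level $j$ are the Lagrange polynomials of these cells, extended by zero. Expand $\Pi_0\phi$ at level $0$, and $\Pi_j\phi-\Pi_{j-1}\phi$ at level $j\ge1$. Each coefficient is computed from $O(1)$ values of $\phi$. It is bounded by $R$ at level $0$, and by $CR(K2^j)^{-\beta}$ at level $j$. Also, $\sum_{j(\nu)=j}|e_\nu(x)|\le C$. Thus (2) holds for $K=\lceil Cn^{1/\beta}\rceil$, with $C$ depending on $\beta,\delta,R$.

Here $J=(r+1)K$ and $|y_\nu|\le Cn$. The number of possible signatures is at most $(CnJ)^J$, which is $T^{o(1)}$ because $\beta>1$.

**Number of moments.** Suppose that $\alpha$ may use $d_j$ given indices at each level $j$. For $0<\xi<1$,

$$\#\{\alpha:\|\alpha\|\le Q\}\le\xi^{-Q}\prod_j(1-\xi^{j+1})^{-d_j}\le\xi^{-Q}\exp\Big(\frac1{1-\xi}\sum_jd_j\xi^j\Big).\tag{6}$$

Take $d_j=(r+1)K2^j$ and $\xi=2^{-1-\delta}$. The right side is $2^{(1+\delta)Q}e^{O(K)}$, so $\Psi$ has at most $2^{(1+\delta)Q}T^{o(1)}$ entries.

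The error is at most $\varepsilon/2$ with $2^Q\asymp(T/\varepsilon)^{1/(\beta-\delta)}$ in the deterministic version, and with $2^Q\asymp(T/\varepsilon)^{1/(\beta-\delta+1/2)}$ in the randomized one. Letting $\delta\to0$ sufficiently slowly gives the stated exponents.

**Running time.** For one event, at most $d_j=(r+1)\min\{K2^j,n\}$ of the $u_\nu$ at level $j$ are nonzero. Since $K=o(n)$, dominated convergence gives $\sum_jd_j\xi^j=o(n)$ for each fixed $\xi<1$. Also $Q=O(\log T)$. Applying (6) with $\xi$ arbitrarily close to $1$ shows that an event has only $T^{o(1)}$ nonzero monomials.

Their indices form a downward closed set, which can be enumerated with polylogarithmic overhead. Processing an event, or computing its remainder at a given $\theta$, therefore costs $T^{o(1)}$. An evaluation also spends polylogarithmic time on each entry of $\Psi$.

**Analytic kernels.** Use the monomials $x^i$, whose coefficients satisfy $|\eta_i|\le R2^{-i}$ by Cauchy's estimate. Put the degrees $i<J$ at level $0$, and the degree $J+j-1$ at level $j\ge1$. With $\rho=\sqrt2$, condition (2) holds for some $J=O(\log n)$. There are $\exp(O(\log^2n))$ signatures, and $Q=O(\log T)$ suffices in (4).

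The part of $\alpha$ above level $0$ is a partition of an integer at most $Q$. An integer $i$ has at most $e^{\pi\sqrt{2i/3}}$ partitions. The number of multi-indices is therefore at most $(Q+1)^{J+1}e^{\pi\sqrt{2Q/3}}=\exp(O(\sqrt{\log T}))$.

**Finite precision.** Before any other step, round all lags up to multiples of $2^{-\lceil\log^2T\rceil}$. Store the entries of $\Psi$ and the events of $(T-1,T]$ to the same precision. The kernels are uniformly Hölder on $[0,1]$. The monomials and coefficients in (3) are at most $\exp(O(\log T\log\log T))$ in modulus. Rounding therefore adds an error $o(1/T)$, and each stored number takes $O(\log^2T)$ bits. ∎

### A.3. Bursts and test kernels

All lower bounds use one construction. Fix positive integers $k,m$ and $L\ge12km$, and let $\mathcal T=\{L-2km,\dots,L-1\}$. A *pattern* is a set

$$P=\{L-2j_1,\dots,L-2j_k\},\qquad(i-1)m<j_i\le im .$$

There are $D=m^k$ patterns. By parity, the $2D$ sets $P$ and $P+1$ are distinct subsets of $\mathcal T$.

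A *burst* with anchor $s\in\mathbb N$, pattern $P$ and bit $\sigma\in\{0,1\}$ consists of $k+1$ events. For each $\tau\in P$, one event lies within $1/(8L)$ of $(s+L-\tau)/L$. The last event, called the *probe*, lies within $1/(8L)$ of $(s+L+\sigma)/L$. Changing the bit means translating the probe by one step $1/L$. The burst is *isolated* if $[(s-1)/L,\,s/L+3]$ lies in $[0,T]$ and contains no other event.

Fix a smooth $g:\mathbb R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Given $\mu$ and $b>0$, define for $\omega\in\{0,1\}^{\mathcal T}$

$$\theta_\omega=(\mu,\phi_\omega),\qquad\phi_\omega(t)=b\sum_{\tau\in\mathcal T}\omega_\tau\,g(Lt-\tau).$$

These kernels are supported in $(3/4,1)$ and bounded by $b$, and

$$\|\phi_\omega\|_\beta\le C_\beta\,bL^\beta.\tag{7}$$

Finally, let

$$\Gamma=2^{-k}\int_{[0,b]^k}B^{(k)}(\mu+x_1+\dots+x_k)\,dx .$$

We assume $\Gamma\neq0$ in the lemmas below. For the log-likelihood with $\mu=1$ and $b\le1/k$,

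$$|\Gamma|\ge(k-1)!\,(b/4)^k,\qquad\text{and in particular }|\Gamma|\ge e^{-3k}\text{ if }b=1/k.\tag{8}$$

**Lemma A.1.** *Consider a record containing isolated bursts with patterns $P_i$ and bits $\sigma_i$, and fix everything except these bits. Let $X_P=\sum_{i:P_i=P}\sigma_i$. For every function $f$ on $\{0,1\}^{\mathcal T}$, there are numbers $y_P$, not depending on the bits, such that*

$$\mathbb E_\omega|\mathcal L(\theta_\omega)-f(\omega)|^2\ge\Gamma^2\sum_P(X_P-y_P)^2,$$

*where $\omega$ is uniform. The same holds for $\mathcal L_{\mathcal G}$.*

*Proof.* Measure time from the anchor $s/L$ of a burst. The probe lies in $[0.9,1.1]$, so it affects the intensity only inside $(1.5,2.5)$. This interval contains no event. No other event affects it, since all earlier events occur before time $1/4$.

Changing the bit thus translates $\lambda-\mu$ by one grid step within this interval. This leaves both the integral and the grid sum of $A(\lambda)$ unchanged. The only term that changes is the value of $B$ at the probe. The probe's lags lie within $1/(4L)$ of the points $\tau/L$, $\tau\in P+\sigma$, and equal them after rounding. For both losses, we obtain

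$$\mathcal L(\theta_\omega)=F(\omega)-\sum_iB\Big(\mu+b\sum_{\tau\in P_i+\sigma_i}\omega_\tau\Big),\tag{9}$$

where $F$ does not depend on the bits.

The characters $\chi_U(\omega)=\prod_{\tau\in U}(2\omega_\tau-1)$ are orthonormal. Let $|U|=k$. The coefficient of $B(\mu+b\sum_{\tau\in U}\omega_\tau)$ on $\chi_U$ is

$$2^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kjB(\mu+jb)=\Gamma .$$

Its coefficient on every other character of degree $k$ is zero. The coefficient of (9) on $\chi_{P+1}$ is therefore that of $F$, minus $\Gamma X_P$. Bessel's inequality concludes. ∎

If a precomputation has error $\varepsilon$ on a record, and all $\theta_\omega$ lie in $\Theta$, then by averaging some string $Z$ satisfies

$$\mathbb E_\omega|\mathcal L(\theta_\omega)-\widehat{\mathcal L}(Z,\theta_\omega)|^2\le\varepsilon^2.$$

It thus suffices to apply Lemma A.1 to each of the $2^S$ functions $\omega\mapsto\widehat{\mathcal L}(Z,\theta_\omega)$. We also use the following case of Hoeffding's inequality.

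**(H)** Among $h$ independent events, each of probability at least $1/2$, at least $h/4$ occur, except with probability at most $e^{-h/8}$.

**Lemma A.2.** *Suppose that all $\theta_\omega$ lie in $\Theta$, that $k+1\le\kappa\log T$, and that $4kD\le T$. If $\varepsilon<|\Gamma|T/(32k\sqrt D)$, then $S(\mathcal L,\Theta,\varepsilon)\ge D/8$.*

*Proof.* Let $q=\lfloor T/(4kD)\rfloor\ge T/(8kD)$. Place $q$ bursts of each pattern, anchored at times $1,5,9,\dots$, with all events exactly on the grid. The bursts are isolated and the record is regular. Give all bursts of pattern $P$ the same bit $\sigma_P$, and draw these $D$ bits independently and uniformly.

For a fixed string, $|q\sigma_P-y_P|\ge q/2$ with probability at least $1/2$. By (H), $\sum_P(X_P-y_P)^2\ge q^2D/16$, except with probability $e^{-D/8}$. If $S<D/8$, some choice of bits satisfies this inequality for all $2^S$ strings. The error on that record is at least $|\Gamma|q\sqrt D/4>\varepsilon$. ∎

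### A.4. Proof of Proposition 2.3

**Upper bounds.** Expanding the square gives

$$\mathcal L^{\ell_2}(\theta)=\mu^2T+2\mu N\Big(\int\phi-1\Big)+N\int\phi^2+\sum_xf(x)-\int_T^{T+1}(\lambda^2-\mu^2).$$

The sum runs over the at most $nN$ lags in all histories, and

$$f(x)=2(1-x)\int_0^1\phi\big((1-x)s\big)\,\phi\big((1-x)s+x\big)\,ds-2\phi(x).$$

This formula shows that $\|f\|_\beta\le C$ on $\Theta_\beta$. The last integral in the loss depends only on the events of $(T-1,T]$, which we store together with $N$. All numbers are rounded as in Appendix A.2.

Interpolate $f$ on $K$ cells. Store the sum of each Lagrange polynomial over the lags, the number of lags, and $K$ randomly drawn lags with which to estimate the remainder. By (5), the error is at most $CnNK^{-\beta-1/2}$. This gives the exponent $2(1-a)/(2\beta+1)$ for the $\ell_2$ loss. Storing all histories gives the exponent $1$ for both losses.

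On $\Theta_{\rm an}$, replacing $\phi$ by a Taylor polynomial of degree $O(\log T)$ changes $\mathcal L^{\ell_2}$ by $o(1/T)$. The loss becomes a quadratic polynomial in $O(\log T)$ parameters, and we store its coefficients. The remaining upper bounds are Proposition 2.2.

**Lower bound $T^{\gamma}$.** For either loss, apply Lemma A.2 with $k=1$, $L=12m$, $\mu=1$ and $b=cm^{-\beta}$. By (7), the parameters lie in $\Theta_\beta$, and $|\Gamma|\ge cm^{-\beta}$. We obtain $S\ge m/8$ whenever $m\le T/4$ and $\varepsilon<cTm^{-\beta-1/2}$. The largest such $m$ is $T^{\gamma+o(1)}$.

**Log-likelihood for $\beta\le1$.** The case $\beta<1$ follows from Proposition 2.4, because Hawkes samples are regular with probability tending to one.

For $\beta=1$, take $\mu=1$, $b=1/k$, $L=12km$ and $m=\lfloor R/(12C_1)\rfloor$, where $C_1$ is the constant in (7). Let $k$ be the largest integer with $4km^k\le T$. Then $k\le\log T/\log m$ and $D=T^{1-o(1)}$. By (8), the error threshold in Lemma A.2 is at least $T^{1/2-3/\log m-o(1)}$. It exceeds $\varepsilon$ once $R$ is large enough that $3/\log m<1/2-a$.

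**Log-likelihood for analytic kernels.** Take $m=2$, $L=24k$ and $\mu=1$. Let $p_\tau$ be the Lagrange polynomials of the $4k$ nodes $\tau/L$, $\tau\in\mathcal T$. On $\{|z|<2\}$, the polynomial of the node with rank $i\in\{0,\dots,4k-1\}$ satisfies

$$|p_\tau(z)|\le\frac{(3L)^{4k-1}}{i!\,(4k-1-i)!}\le e^{6L}.$$

Replace the test kernels by $\phi_\omega=b\sum_\tau\omega_\tau p_\tau^2$ on $[0,1]$. The parameters lie in $\Theta_{\rm an}$ for $b=e^{-Ck}$.

Identity (9) still holds for the log-likelihood of the records in Lemma A.2. Indeed, $\int_0^T\lambda=\mu T+N\int\phi_\omega$ does not depend on the bits, probes affect no later event, and $\phi_\omega(\tau/L)=b\omega_\tau$ for $\tau\in\mathcal T$. Lemma A.2 therefore applies, with $D=2^k$ and, by (8), $|\Gamma|\ge e^{-Ck^2}$.

Take $k=\lfloor c\sqrt{\log T}\rfloor$ with $c$ small. The error threshold then exceeds $\sqrt T$, so $S\ge2^k/8$. ∎

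### A.5. Proofs of Propositions 2.4 and 2.5

Choose $[x_*-w,x_*+w]\subset(0,1)$, with $w>0$, on which $\phi^*\ge c_0>0$.

**Lemma A.3.** *There are constants $C,c$, depending only on $\theta^*$ and $\kappa$, with the following property. Let $k,L,\mu,b$ depend on $T$, and put $m=\lfloor wL/(6k)\rfloor$ and $M=\lfloor Te^{-Ck}\rfloor$. Suppose that $k\le c\log T$, that $D=m^k\to\infty$, and that all $\theta_\omega$ lie in $\Theta$.*

*Then every precomputation of $\mathcal L$ or $\mathcal L_{\mathcal G}$ over $\Theta$ of size at most $c\min\{M,D\}$ has error at least $c|\Gamma|\sqrt M$ on a Hawkes sample, with probability tending to one.*

*Proof.* Since $w<1/2$, we have $L\ge12km$. We find $M$ isolated bursts in the sample whose patterns and bits are exactly uniform.

*Step 1: growing a burst.* Let $h=\lceil\log_2k\rceil$. For $0\le l\le h$, put $k_l=\lceil k2^{l-h}\rceil$ and $x_l=2+lx_*$. Then $k_0=1$, $k_h=k$, $k_l\le2k_{l-1}$ and $\sum_lk_l\le3k$. The intervals $I_l=[x_l,x_l+w]$ are disjoint. Put $\Lambda=h+6\le6k$.

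Let $\mathcal C$ be the set of configurations in $(0,\Lambda]$ that consist of

- $k_l$ events in $I_l$ for each $l<h$, and
- one burst with anchor $\lceil Lx_h\rceil+2j_0$, for some $1\le j_0\le km$.

The first $k$ events of the burst lie in $I_h$, because $6km\le wL$. The burst is isolated, and the first and last unit intervals of $(0,\Lambda]$ are empty.

The position of the probe determines $(j_0,\sigma)$. Different triples $(j_0,P,\sigma)$ therefore give disjoint subsets of $\mathcal C$, all of the same Lebesgue measure. Using $m\ge wL/(12k)$, we get

$$|\mathcal C|=\frac{2km}{4L}\Big(\frac m{4L}\Big)^k\prod_{l<h}\frac{w^{k_l}}{k_l!}\ge e^{-Ck}\prod_{l\le h}k_l^{-k_l}.$$

Given that $(0,1]$ is empty, the process on $(1,\Lambda]$ has density

$$p(\xi)=\exp\Big(-\mu^*(\Lambda-1)-|\xi|\int\phi^*\Big)\prod_{t\in\xi}\lambda^*(t)$$

at $\xi\in\mathcal C$, where $\lambda^*$ is the true intensity and $|\xi|\le4k$ is the number of events. Each event in $I_l$, $l\ge1$, has intensity at least $c_0k_{l-1}\ge c_0k_l/2$. The two other events have intensity at least $\mu^*$. Hence

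$$p(\xi)\ge p_0:=e^{-Ck}\prod_{l\le h}k_l^{k_l},\qquad p_0|\mathcal C|\ge e^{-Ck}.$$

*Step 2: finding many bursts.* Cut $[0,T]$ into $G=\lfloor T/\Lambda\rfloor\ge T/(12k)$ blocks of length $\Lambda$, and a remainder. If the content of a block is the translate of some $\xi\in\mathcal C$, *mark* the block with probability $p_0/p(\xi)$, using independent auxiliary randomness.

Let $N_i$ count the events in the unit interval before block $i$. Given the past, the first unit of the block is empty with probability at least $e^{-\mu^*-N_i}$. The block is thus marked with conditional probability at least $e^{-Ck-N_i}$. When $N\le\kappa T$, Jensen's inequality gives

$$\sum_ie^{-N_i}\ge Ge^{-\kappa T/G}\ge Ge^{-12\kappa k}.$$

We choose the constant in $M$ so that the conditional probabilities then sum to at least $2M$. We choose $c$ so that $M\ge T^{3/4}$.

The number of marks minus the sum of these conditional probabilities is a martingale with variance at most $T$. By Chebyshev's inequality, there are at least $M$ marks with probability tending to one.

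*Step 3: independence.* Condition on the set of marked blocks and on all events outside them. A marked block begins and ends with an empty unit interval. The density $\prod_i\lambda^*(t_i)\exp(-\int_0^T\lambda^*)$ of the whole sample therefore depends on its content $\xi$ only through the factor $p(\xi)$. The marking probability cancels this factor.

The contents of the marked blocks are thus independent and uniform on $\mathcal C$. Their patterns are independent and uniform. Their bits are fair, mutually independent, and independent of all other coordinates.

Let $n_P$ count the occurrences of $P$ among the first $M$ marked blocks. Put $E=\min\{M,D\}$ and $q_0=\max\{1,M/(8D)\}$, so that $q_0E\ge M/8$. Call $P$ *frequent* if $n_P\ge q_0$.

If $M\ge8D$, a pattern is frequent with probability at least $1/2$, by Chebyshev's inequality. Otherwise, this probability is at least $1-e^{-M/D}\ge M/(9D)$. The expected number of frequent patterns is therefore at least $E/9$.

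Increasing functions of distinct multinomial counts are non-positively correlated (Joag-Dev and Proschan, 1983). The variance of this number is thus at most its mean. Since $E\to\infty$, at least $E/18$ patterns are frequent with probability tending to one.

*Step 4: counting strings.* Condition further on everything except the bits of these $M$ bursts. The variables $X_P$ of Lemma A.1 are independent, with laws $\mathrm{Bin}(n_P,1/2)$. For $n_P\ge1$, their atoms have mass at most $\min\{1/2,n_P^{-1/2}\}$. It follows that, for every real $y$,

$$\mathbb P\big(|X_P-y|<\sqrt{n_P}/16\big)\le1/2 .$$

Indeed, the interval contains at most one integer if $n_P\le64$, and at most $\sqrt{n_P}/4$ integers otherwise.

Apply (H) to the frequent patterns. For each string,

$$\sum_P(X_P-y_P)^2\ge\frac E{72}\cdot\frac{q_0}{256}\ge cM,$$

except with probability $e^{-E/144}$. If $S\le E/144$, this holds for all $2^S$ strings with probability tending to one. Lemma A.1 concludes. ∎

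**Proof of Proposition 2.4.** Take $\mu=1$, $b=1/k$ and $L=\lfloor(Rk/C_\beta)^{1/\beta}\rfloor$. By (7), all $\theta_\omega$ lie in $\Theta_\beta$. By (8), $|\Gamma|\ge e^{-3k}$.

If $\beta<1$, then $m\ge ck^{1/\beta-1}$ for large $k$. The choice

$$k=\Big\lceil\frac{2\beta}{1-\beta}\cdot\frac{\log T}{\log\log T}\Big\rceil$$

gives $\log D\ge(2-o(1))\log T$, and hence $D\ge T$.

If $\beta=1$ and $R$ is large, then $m\ge\sqrt R$. The choice $k=\lceil2\log T/\log R\rceil$ gives $D\ge T$ and $k\le c\log T$.

In both cases, Lemma A.3 shows that size at most $Te^{-Ck}$ forces error at least $\sqrt Te^{-Ck}$, with $C$ depending only on $\theta^*$ and $\kappa$. Substituting the value of $k$ gives the claim. ∎

**Proof of Proposition 2.5.** For the first claim, listing the rounded events takes $O(T\log T)$ bits. Suppose now that $d<\infty$, so that $A$ has degree $d+1$. Expand the two sums

$$\sum_sz[s]B(\tilde\lambda[s])\qquad\text{and}\qquad\sum_{s\in\mathbb Z}\big(A(\tilde\lambda[s])-A(\mu)\big)$$

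into monomials in $z$, and shift $s$ in each monomial so that its smallest lag is zero. Both sums become linear combinations, with coefficients depending only on $\theta$, of

$$\sum_sz[s]\,z[s-\tau_1]\cdots z[s-\tau_j],\qquad0\le j\le d,\quad0\le\tau_i\le L .$$

These are $O(L^d)$ integers, each at most $N^{d+1}$. The terms with $s>TL$ must be subtracted from the second sum, and they are determined by the last $L$ values of $z$. In total, $O(L^d\log T)$ bits suffice.

For the second claim, take $k=\min\{d,\lceil1/\zeta\rceil\}$, which does not depend on $T$. Since $B$ is analytic and $k\le d$, there is $\mu\in(1/R,R)$ with $B^{(k)}(\mu)\ne0$. For a small fixed $b$, all $\theta_\omega$ lie in $\Theta_0$, and $\Gamma$ is a nonzero constant. In Lemma A.3, we then have $M\ge cT$ and $D\ge cL^k\ge c\min\{L^d,T\}$, which gives the claim. ∎
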